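# Teaching-by-Reinforcement Is as Easy as Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many episodes a teacher who controls only the rewards needs to install a target policy in a Q-learner. Earlier teaching-dimension (TDim) bounds describe the hardest MDP in a family, and can be exponentially loose on a given MDP. We characterize the TDim of each individual environment by its *coverage number*: the least number of episodes in which a controller can use every state-action pair once in expectation. For a greedy learner on any acyclic MDP with $S$ states and $A$ actions, including every finite-horizon MDP with a step-indexed Q-table, the two quantities agree up to a factor $O(\log^4(SA))$. No polynomial factor in the size or the horizon is lost. The coverage number is the value of a linear program, and our teacher is computed efficiently from its solution. We extend the result to $\epsilon$-greedy and softmax learners, to teachers who select transitions, and, with a loss, to MDPs with cycles.

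## 1 Introduction

Rewards are often the only channel through which a reinforcement learning (RL) agent can be instructed. Zhang et al. (2021) formalized this as *teaching-by-reinforcement* (TbR), in contrast to *teaching-by-demonstration* (TbD). For a teacher who controls only rewards, their NavTeach algorithm teaches an $\epsilon$-greedy Q-learner in $O\big(SAH((1-\epsilon)p_{\min})^{-D}\big)$ steps. Here $H$ is the horizon, $D$ the diameter and $p_{\min}$ the least positive transition probability.

Such a bound says little about the environment a teacher actually faces. Take $H$ layers of $w$ states, where every action leads to a uniformly random state of the next layer. The bound grows like $w^{H}$, although every state is visited about once in $w$ episodes. What determines the cost of teaching in a given MDP, and can an efficient teacher attain it?

The teacher must at least make the agent explore, but its task looks much harder than exploration. It can change the choice made at a state only after the agent has acted there. It must overwrite the policy in order to navigate, and then undo every change. Under random transitions it does not know which visit to a state will be the last. Finally, even one mistimed action per state can compound over the horizon. We show that in acyclic MDPs all these obstacles together cost only a polylogarithmic factor.

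Our contributions are:

1. We bound the TDim of each MDP from both sides by its coverage number $C_\epsilon$ (Table 1). The lower bound holds even for a random initial table and a random target.
2. We give an efficient teaching algorithm, FlowTeach, that attains the upper bound.
3. We obtain the same characterization for softmax learners, including the classical tabular actor-critic. Zhang et al. (2021) list such learners as an open direction.
4. We compare TbR with standard RL separately on each acyclic MDP.

**Table 1.** Bounds on TDim in episodes, with $L=\log^4(SA)$ and $\rho=\epsilon A/(A-1)$. The revisit number $G$ equals $1$ in acyclic MDPs.

| Teacher controls | Learner | Lower bound | Upper bound |
|---|---|---|---|
| rewards | greedy | $C_0/4$ | $O(GL\,C_0)$ |
| rewards | $\epsilon$-greedy | $C_\epsilon/(2A)$ | $O(GL\,C_\epsilon/(1-\rho))$ |
| rewards | softmax | $C_0/8$ | $O(GL\,C_0)$ |
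| rewards and transitions (acyclic) | $\epsilon$-greedy | $C^{(3)}_\epsilon/(2A)$, or $C^{(3)}_0/4$ if $\epsilon=0$ | $O(L\,C^{(3)}_\epsilon/(1-\rho))$ |

## 2 Related Work

**Teaching reinforcement learners.** Our model comes from Zhang et al. (2021), the closest earlier work. Besides their worst-case bounds, they show that the optimal teaching length of a single instance is NP-hard to compute. Brafman and Tennenholtz (1996) and Chuang et al. (2020) treat teaching as a control problem over Q-tables and solve small cases numerically. Bharti et al. (2023) give instance-optimal teachers in TbD. We know of no earlier MDP-by-MDP characterization in TbR.

**Reward poisoning.** Zhang et al. (2020) force a policy on a Q-learner with an adaptive attack. Their bound depends on a hitting time of the MDP, but is exponential in the number of target states. Aguilar Escamilla et al. (2026) characterize when poisoning is possible in linear MDPs.

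**Coverage.** The linear program we use is not new. For layered MDPs, $C_0$ is the stochastic minimum flow of Al-Marjani, Tirinzoni and Kaufmann (2023) with unit demands, which extends the deterministic version of Tirinzoni, Al-Marjani and Kaufmann (2022). They show that it governs exploration by an agent that picks its own actions. Our lower bound uses the same counting idea. Our main contribution is the upper bound, where the teacher picks no actions.

**Stacks and rotor walks.** We represent a walk by a deck of instructions at each state, following Diaconis and Fulton (1991) and Wilson (1996); see also Holroyd and Propp (2010). Lemma 9 is the classical last-exit argument of van Aardenne-Ehrenfest and de Bruijn (1951). Ordering items by their next use goes back to Belady (1966).

## 3 Problem Definitions

**Environment $M$.** There are $S$ states, $A\ge2$ actions and an additional terminal symbol $\bot$. An episode starts from a distribution $\mu_0$, moves according to $P(\cdot\mid s,a)$, and ends on reaching $\bot$. We allow $\mu_0(\bot)>0$. Every state is assumed to be reachable.

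**Definition 1.** The **revisit number** $G$ is the largest expected number of visits to $s$ in an episode started at $s$, over all states $s$ and all ways of choosing actions.

We assume $G<\infty$. An acyclic MDP has $G=1$. This covers the standard finite-horizon model in which the step index is part of the state (Jin et al. 2018). If each step ends the episode with probability $1-\gamma$, then $G\le1/(1-\gamma)$.

**RL agent.** The values $Q(s,\cdot)$ order the actions at $s$, with ties broken in a fixed way. We call this order the **ranking** at $s$.

1. **Behavior policy.** The agent plays the top action with probability $1-\epsilon$, and otherwise plays one of the others uniformly. We assume $\rho:=\epsilon A/(A-1)<1$.
2. **Learning update.** Only the entry of the pair just played changes, and a suitable reward gives that entry any prescribed value.

Standard Q-learning and UCB-H (Jin et al. 2018) both qualify. Zhang et al. (2021) require only that the played action can be made first, made last or left in place. We also use the intermediate positions, which makes no difference when $A=2$.

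**Teacher.** The teacher knows $M$ and the update rule, observes $Q$, and may randomize. Following the numbering of Zhang et al. (2021), a **Level 4** teacher chooses each reward after seeing the transition. A **Level 3** teacher also chooses initial and next states within the supports of $\mu_0$ and $P$. Teaching a target $\pi^\dagger$ is complete when, between episodes, $\pi^\dagger(s)$ is on top at every $s$.

**Definition 2.** $\mathrm{METaL}(M,Q_0,\pi^\dagger)$ is the infimum over teachers of the expected number of episodes needed to teach $\pi^\dagger$ from the table $Q_0$. The **teaching dimension of $M$** is
$$\mathrm{TDim}(M)=\sup_{Q_0,\pi^\dagger}\mathrm{METaL}(M,Q_0,\pi^\dagger).$$

If all episodes have length $H$, multiplying by $H$ converts episodes to steps.

For a table $x$, write $x_s$ for the vector $x(s,\cdot)$ and $x(s)$ for its sum. Inequalities between vectors or tables are entrywise, and *positive* means positive in every entry. When $a$ is on top at $s$, the next state has law
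$$P_\epsilon(\cdot\mid s,a)=(1-\rho)P(\cdot\mid s,a)+\frac\rho A\sum_bP(\cdot\mid s,b).$$

**Definition 3.** A **flow** of value $|x|$ is a table $x\ge0$ such that, for every state $s$,
$$x(s)=|x|\,\mu_0(s)+\sum_{s',a}x(s',a)\,P_\epsilon(s\mid s',a).\tag{1}$$
The **coverage number** is $C_\epsilon(M)=\min\{|x|: x\text{ is a flow and }x\ge1\}$.

Every policy terminates, so a positive flow is $|x|$ times the occupancy measure of the stationary policy $x_s/x(s)$ under $P_\epsilon$. Thus $1/C_\epsilon$ is the largest minimum occupancy that a policy can achieve.

## 4 Teaching with Rewards Only

### 4.1 Lower Bound

**Theorem 1.** *For a Level 4 teacher, $\mathrm{TDim}(M)\ge C_\epsilon(M)/(2A)$. If $\epsilon=0$, then $\mathrm{TDim}(M)\ge C_0(M)/4$. Both bounds hold for the average METaL over independent, uniformly random initial rankings and targets.*

*Proof.* Fix a teacher for each instance and draw the instance at random. Let $T$ be the number of episodes; we may assume $\mathbb ET<\infty$. Let $x(s,a)$ be the expected number of visits to $s$ at which $a$ is on top. Counting arrivals at each state shows that $x$ is a flow of value $\mathbb ET$.

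With probability $\frac1A(1-\frac1A)\ge\frac1{2A}$, action $a$ starts on top at $s$ and is not the target. Then $s$ must be visited, and $a$ is on top at the first visit. Hence $2Ax\ge1$.

Now let $\epsilon=0$. With probability $\frac12(1-\frac1A)\ge\frac14$, action $a$ starts above $\pi^\dagger(s)$. Neither value can change until $a$ is played, and this requires $a$ to be on top. Hence $4x\ge1$. ∎

### 4.2 Upper Bound

Our main result is that the lower bound is nearly attained.

**Theorem 2.** *For every $Q_0$ and $\pi^\dagger$, the Level 4 teacher FlowTeach finishes in an expected number of episodes at most*
$$O\!\left(\frac{G\log^4(SA)}{1-\rho}\right)C_\epsilon(M).$$
*Its schedule is computed by solving one linear program and polynomially many linear systems.*

**Corollary 3.** *For a greedy learner on any acyclic MDP,*
$$\tfrac14C_0(M)\le\mathrm{TDim}(M)\le O\big(\log^4(SA)\big)\,C_0(M).$$

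We first treat $\epsilon=0$. NavTeach finishes one state at a time. FlowTeach instead keeps all the rankings random and moves their joint distribution toward the target.

For a positive table $v$, call the rankings **$v$-random** if they are obtained by sorting independent exponential times with rates $v(s,a)$, earliest on top. This is the Plackett–Luce law (Luce 1959; Plackett 1975). It is also the order in which actions first appear in an i.i.d. sequence drawn from $v_s/v(s)$, so it depends only on the direction of each $v_s$.

Let $e_s(\lambda)$ be the vector with entry $1$ at $\pi^\dagger(s)$ and $\lambda$ elsewhere.

**Definition 4.** A positive vector $x_s$ **absorbs** a positive vector $v_s$ if at least one of the following holds:

- (a) $x_s\propto v_s$;
- (b) $x_s\ge1$;
- (c) $v_s\propto e_s(\lambda)$ and $x_s\propto e_s(\lambda')$ for some $\lambda,\lambda'>0$, and $x_s\ge e_s(\lambda)$.

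A table $x$ absorbs a table $v$ if this holds at every state.

Informally, $x$ has room for the actions that the old rankings will force the agent to play.

**Lemma 4 (switching).** *Let $\epsilon=0$, let $x$ be a positive flow, and let $\tau=\ln(S(A+2)/\delta)$ with $0<\delta<1$. Suppose either that the rankings are $v$-random and $x$ absorbs $v$, or that the rankings are arbitrary and $x\ge1$. There is a procedure $\mathrm{Switch}(x)$ that uses at most $17G\tau|x|$ episodes and leaves the rankings within total variation distance $\delta$ of $x$-random.*

The proof, in Appendix A, hides the forced actions inside a run of the policy of $x$. The real run is a rearrangement of that run, so no error builds up along a trajectory.

The remaining difficulty is to reach the target by cheap switches. A state can change its action distribution only while it receives enough flow, and moving one state toward the target can cut off the flow to others.

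**Lemma 5 (scheduling).** *Let $\epsilon=0$. There are positive flows $x^0,\dots,x^n$, with $n=O(S\log(SA))$, such that:*

1. *$x^0\ge1$, and $x^r$ absorbs $x^{r-1}$ for $1\le r\le n$;*
2. *$x^n_s\propto e_s(\lambda_0)$ at every state, where $\lambda_0\le1/(8SA)$;*
3. *$\sum_r|x^r|=O(\log^3(SA))\,C_0(M)$.*

*They can be computed from an optimal coverage flow by solving polynomially many linear systems.*

The proof, in Appendix B, splits a flow into two parts that each carry at most half of the remaining work. The parts overlap just enough to permit the switches between them.

**Algorithm 1: FlowTeach**

1. Compute $x^0,\dots,x^n$ as in Lemma 5, and set $\delta=1/(8(n+1))$.
2. Run $\mathrm{Switch}(x^0),\dots,\mathrm{Switch}(x^n)$. Call this one *attempt*.
3. If the agent has not learned $\pi^\dagger$, return to step 2.

*Proof of Theorem 2.* Let $\epsilon=0$. Total variation errors add, so from any starting table an attempt ends within distance $1/8$ of $x^n$-random rankings. Under that law, some state has a non-target action on top with probability at most $SA\lambda_0\le1/8$. Each attempt therefore succeeds with probability at least $3/4$. Since $\tau=O(\log(SA))$, it uses $O(G\log^4(SA))\,C_0(M)$ episodes.

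For $\epsilon>0$ we fold exploration into the environment. The teacher labels a visit *idle* whenever the agent plays a non-top action. When the agent plays the top action, the teacher labels the visit idle with probability $(\rho/A)/(1-\epsilon)$. All other visits are *regular*. Thus a visit is idle with probability $\rho$, and its action is then uniform whatever the ranking. At a regular visit the agent is greedy. The teacher leaves $Q$ unchanged at idle visits.

Define $S\times S$ matrices
$$U(s,s')=\frac1A\sum_bP(s'\mid s,b),\qquad R=(1-\rho)(I-\rho U)^{-1}.$$
The regular visits form the trajectory of a greedy agent in an MDP $\tilde M$ with initial distribution $\mu_0R$ and kernel $PR$, with the missing mass sent to $\bot$. The revisit number of $\tilde M$ is at most $G$.

Let $x$ satisfy (1), and let $z=(x(s))_s$. Then $z(I-\rho U)=|x|\mu_0+(1-\rho)xP$, which gives
$$(1-\rho)z=|x|\,\mu_0R+(1-\rho)x\,PR.$$
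So $(1-\rho)x$ is a flow of value $|x|$ in $\tilde M$, and $C_0(\tilde M)\le C_\epsilon(M)/(1-\rho)$. Applying the greedy case to $\tilde M$ completes the proof. ∎

**Remark (necessary losses).** The factor $G$ and one logarithm cannot be removed from Theorem 2. Let an episode start at a uniform state with probability $1/G$, and at $\bot$ otherwise. Let both of $A=2$ actions stay in place with probability $1-1/G$ and terminate otherwise. Then $C_0=2S$, while visiting all states takes at least $GS\ln S$ episodes in expectation.

**Remark (reward size).** FlowTeach uses only the order of the Q-values. If $|Q_0|<B$ entrywise, it can keep every entry in $(-B,B)$. For standard Q-learning with step size $\alpha$, rewards of magnitude at most $2B/\alpha$ then suffice.

## 5 Other Teachers, Learners and Horizons

The following extensions are proved in Appendix C. For acyclic $M$, let $C^{(3)}_\epsilon(M)$ be the minimum of $C_\epsilon(M')$ over all MDPs $M'$ whose initial distribution and transitions are supported within those of $M$.

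**Corollary 6 (Level 3).** *On acyclic MDPs, Theorems 1 and 2 hold for a Level 3 teacher with $C^{(3)}_\epsilon$ in place of $C_\epsilon$. This quantity is also the value of a linear program.*

A **softmax learner** plays $a$ with probability proportional to $\exp Q(s,a)$ and has the learning update of Section 3. Examples are Boltzmann Q-learning and the actor-critic of Sutton and Barto (1998, Section 6.6), with $Q$ the actor's preference table.

**Corollary 7 (softmax learners).** *For a softmax learner and a Level 4 teacher,*
$$C_0(M)/8\le\mathrm{TDim}(M)\le O\big(G\log^4(SA)\big)\,C_0(M).$$

Zhang et al. (2021) also allow an MDP with cycles to be cut off after $H$ steps while the Q-table ignores the step index. In that setting we obtain a weaker guarantee, which uses longer episodes.

**Corollary 8 (hard cutoff).** *Let $T_H<\infty$ be the Level 4 teaching dimension of an arbitrary MDP whose episodes are cut off after $H$ steps. There is an $N=O\big(AH\log^4(SA)/(1-\rho)\big)\,T_H$ such that, with episodes of length at least $2H\ln(4N)$, FlowTeach teaches any target in at most $2N$ episodes in expectation.*

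## 6 Comparing Standard RL, TbD and TbR

Fix an acyclic MDP. Suppose an RL algorithm, for every unknown deterministic reward function with values in $[-1,1]$, returns with probability at least $3/4$ a policy that is optimal at every state.

Compare rewards $+1$ and $-1$ at a single pair $(s,a)$, with zero reward elsewhere. No output is correct for both, and both look like the all-zero reward until $(s,a)$ is tried. Under the all-zero reward, the algorithm must therefore try each pair with probability at least $1/2$. By flow counting it uses at least $C_0(M)/2$ episodes in expectation, even if it knows $P$.

So, by Corollary 3, a plain greedy Q-learner with a teacher is as fast as any such algorithm on every acyclic MDP, up to polylogarithmic factors.

Demonstration can still be much faster. Consider a chain of $H$ states with actions "continue" and "stop". One trajectory demonstrates "always continue". A greedy learner that initially prefers "stop" everywhere needs at least $H$ episodes of reinforcement.

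## 7 Conclusion and Discussions

In acyclic MDPs, the cost of teaching a greedy Q-learner by rewards is the cost of exploring the environment, up to polylogarithmic factors. Several questions remain.

1. **Cycles.** With cycles, $C_\epsilon$ can underestimate TDim by a factor of order $G$. Is there another efficiently computable quantity that is always within a polylogarithmic factor?
2. **Many actions with exploration.** For $\epsilon>0$ our bounds differ by an additional factor $A/(1-\rho)$. We do not know how much of it is necessary.
3. **A prescribed table and target.** FlowTeach is near-optimal for worst-case and for random $(Q_0,\pi^\dagger)$. A particular pair can be much easier, and we do not approximate its METaL.
4. **Small rewards.** Our reward bound scales with the initial Q-values. We do not treat rewards that are much smaller than those values.

## References

- van Aardenne-Ehrenfest, T., and de Bruijn, N. G. 1951. Circuits and trees in oriented linear graphs. *Simon Stevin* 28.
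- Aguilar Escamilla, J. E., et al. 2026. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062.
- Al-Marjani, A., Tirinzoni, A., and Kaufmann, E. 2023. Active coverage for PAC reinforcement learning. *COLT*.
- Belady, L. A. 1966. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal* 5.
- Bharti, S. K., Wright, S., Singla, A., and Zhu, X. 2023. Optimally teaching a linear behavior cloning agent. arXiv:2311.15399.
- Brafman, R. I., and Tennenholtz, M. 1996. On partially controlled multi-agent systems. *JAIR* 4.
- Chuang, Y.-S., et al. 2020. Using machine teaching to investigate human assumptions when teaching reinforcement learners. arXiv:2009.02476.
- Diaconis, P., and Fulton, W. 1991. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49.
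- Holroyd, A. E., and Propp, J. 2010. Rotor walks and Markov chains. In *Algorithmic Probability and Combinatorics*.
- Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. 2018. Is Q-learning provably efficient? *NeurIPS*.
- Luce, R. D. 1959. *Individual Choice Behavior*. Wiley.
- Maurer, A. 2003. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4.
- Plackett, R. L. 1975. The analysis of permutations. *Applied Statistics* 24.
- Sutton, R. S., and Barto, A. G. 1998. *Reinforcement Learning: An Introduction*. MIT Press.
- Tirinzoni, A., Al-Marjani, A., and Kaufmann, E. 2022. Near instance-optimal PAC reinforcement learning for deterministic MDPs. *NeurIPS*.
- Wilson, D. B. 1996. Generating random spanning trees more quickly than the cover time. *STOC*.
- Zhang, X., Ma, Y., Singla, A., and Zhu, X. 2020. Adaptive reward-poisoning attacks against reinforcement learning. *ICML*.
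- Zhang, X., Bharti, S. K., Ma, Y., Singla, A., and Zhu, X. 2021. The sample complexity of teaching-by-reinforcement on Q-learning. *AAAI*. arXiv:2006.09324.

## Appendix A. Switching: Algorithm and Proof

A **deck** at $s$ is an infinite sequence of cards, each showing an action. Suppose every action occurs infinitely often, and the actions first appear in the order of the current ranking. Then the teacher can make a greedy agent play the deck at its successive visits to $s$. It does so by keeping the ranking equal to the order of first appearance in the unplayed part of the deck. Removing the first card changes only the position of the action just played, and that is the position the teacher controls.

For the analysis, give each card with action $a$ at $s$ a hidden destination, drawn independently from $P(\cdot\mid s,a)$. The decks and the initial states of the episodes then determine the entire run.

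**Lemma 9 (rearrangement).** *Suppose a run of finitely many episodes uses $u(s)<\infty$ cards at each state $s$. Permute the first $\ell(s)$ cards at each $s$, where $\ell(s)=0$ or $\ell(s)<u(s)$. The run from the same initial states with the permuted decks uses exactly the same cards.*

*Proof.* Let $F$ be the set of cards used in the first run. In both arrangements, $F$ consists of the first $u(s)$ cards at each $s$. Also, $u(s)$ equals the number of episodes starting at $s$ plus the number of cards of $F$ pointing to $s$.

The second run never uses a card outside $F$. The first such use, say at $s$, would need $u(s)+1$ arrivals at $s$ from starts and cards of $F$. Hence the second run terminates.

Call a card of $F$ *leftover* if the second run does not use it. Subtracting the arrival counts of the two runs shows that the number of leftover cards at $s$ equals the number pointing to $s$. Summing over $s$ shows that no leftover card points to $\bot$.

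Suppose leftover cards exist. Among the states holding one, let $s$ be the one visited last in the first run. Its card in position $u(s)$ is leftover and was not moved, so this is the card by which the first run last left $s$. Its destination also holds a leftover card, and was visited later in the first run. This contradicts the choice of $s$. ∎

*Proof of Lemma 4.* If (a) holds at every state, do nothing. Otherwise some state has $x(s)\ge1$, so $G|x|\ge1$. The procedure builds a deck at each state and plays
$$N=\lceil16G\tau|x|\rceil\le17G\tau|x|$$
episodes. If the initial rankings are arbitrary, it uses case (b) everywhere.

**The decks.** At each state we construct independent Poisson processes on $[0,\infty)$ with rates $x(s,a)$. Their points are the cards. Listing them by time gives the *ideal deck*. The teacher plays a *real deck*, consisting of the same cards in an order consistent with the ranking.

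*Case (a).* Sample the processes conditioned on their first points being in the order of the ranking. The ranking is $x$-random at this state, so the unconditional law is correct. The real deck is the ideal deck.

*Case (b).* Sample the processes independently of the ranking. For the real deck, move the first card of each action to the front, in the order of the ranking. Except with probability $Ae^{-\tau}$, all these cards lie in $[0,\tau]$.

*Case (c).* Sample *red* processes with rates $e_s(\lambda)$, conditioned on their first points being in the order of the ranking. Unconditionally these are independent Poisson processes, since $v_s\propto e_s(\lambda)$. Keep only their points in $[0,\tau]$. Independently sample *black* processes with rates $x_s-e_s(\lambda)$ on $[0,\tau]$ and $x_s$ afterwards.

If $\pi^\dagger(s)$ has no red point, abandon the attempt. This has probability $e^{-\tau}$. Otherwise, the set $B$ of actions with no red point contains only non-target actions. Permute the labels of the black processes of $B$ so that their first points follow the ranking.

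Given the retained red points, the ranking restricted to $B$ is uniform, because these actions have equal red rates. Their black processes are identically distributed, because $x_s\propto e_s(\lambda')$. The relabeled black processes therefore have their original law and are independent of the retained red points. So the superposition has the required Poisson law. The real deck lists the red cards by time and then the black cards by time. It is consistent with the ranking.

The conditioning in cases (a) and (c) is easy to carry out. Given their order, successive first points are separated by independent exponential times, each with the total rate of the actions not yet seen.

Put $\ell(s)=0$ in case (a). In the other cases let $\ell(s)$ be the number of cards in $[0,\tau]$. Outside the failure events above, the real deck permutes only the first $\ell(s)$ cards of the ideal deck.

**The ideal run.** The ideal decks are independent i.i.d. sequences, so they produce $N$ independent episodes of the policy $x_s/x(s)$. Exposing the cards one at a time shows that the unused parts are again independent i.i.d. sequences. Their orders of first appearance are thus exactly $x$-random.

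Fix a state in case (b) or (c), so that $x(s)\ge1$. Let $Y$ be its number of visits in one ideal episode. Then $\mathbb EY=x(s)/|x|$. Moreover, $Y^2$ is at most twice the sum, over visits, of the number of visits from that one onward. Hence $\mathbb EY^2\le2G\,\mathbb EY$.

For independent nonnegative variables $Y_i$ whose sum has mean $m$, Maurer (2003) gives
$$\Pr\Big[\sum_iY_i\le m-t\Big]\le\exp\Big(-\frac{t^2}{2\sum_i\mathbb EY_i^2}\Big).$$
The total number of visits $u(s)$ has mean $m\ge16G\tau x(s)$. Taking $t=m/2$ yields
$$\Pr[u(s)\le8\tau x(s)]\le e^{-m/(16G)}\le e^{-\tau}.$$
On the other hand, $\ell(s)$ is Poisson with mean $\tau x(s)$. Markov's inequality applied to $e^{\ell(s)}$ gives
$$\Pr[\ell(s)\ge8\tau x(s)]\le e^{(e-9)\tau x(s)}\le e^{-\tau}.$$

**The coupling.** All failure events together have probability at most $S(A+2)e^{-\tau}=\delta$. Outside them, Lemma 9 applies. The real and ideal runs then leave identical unused decks, so the agent's final rankings are those of the ideal run. ∎

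## Appendix B. Scheduling: Algorithm and Proof

*Proof of Lemma 5.* Set
$$K=\lceil\log_2(8SA)\rceil,\qquad\lambda_k=2^{k-K}\quad(0\le k\le K),$$
$$m_0=S(K+1),\qquad h=\lfloor\log_2m_0\rfloor+1,\qquad\eta=\frac1{2h}.$$
Call a vector at $s$ **$k$-simple** if it is a positive multiple of $e_s(\lambda)$ for some $0<\lambda\le\lambda_k$. Sums of $k$-simple vectors are $k$-simple, and for $k<K$ a $k$-simple vector is also $(k+1)$-simple.

**Step 1: plans.** A **plan of depth $d$** is a positive flow $x$ together with a decomposition into positive *blocks* at each state,
$$x_s=b_i+b_{i+1}+\dots+b_j,\qquad0\le i\le j\le K+1.$$
The blocks and the indices $i,j$ depend on $s$. We require:

- (P1) $b_k$ is $k$-simple whenever $k\le K$;
- (P2) $b_k\ge(1-\eta)^d\,e_s(\lambda_k)$ whenever $k<j$.

The **goal** of the plan is the table of first blocks. Its **joints** are the pairs $(s,k)$ with $i\le k<j$. Only depths $d\le h$ will occur, so $(1-\eta)^d\ge1/2$.

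For the initial plan, take an optimal coverage flow $x^*$ and let $x^0=(K+2)x^*$. Set $b_k=e_s(\lambda_k)$ for $0\le k\le K$. Let $b_{K+1}$ be the remainder, which is at least $1$. This plan has depth $0$, has $m_0$ joints, and has goal $e_s(\lambda_0)$.

We will use the following fact about any plan.

> **(F)** Let $k\le K$. Suppose the positive vectors $y$ and $w$ are nonnegative combinations of blocks at $s$ with index at most $k+1$, and $y\ge\frac\eta2e_s(\lambda_k)$. Then $\frac4\eta y$ absorbs $w$.

Indeed, $\frac4\eta y\ge2e_s(\lambda_k)$. If $k=K$, condition (b) holds. Otherwise both vectors are $(k+1)$-simple. Then $w\propto e_s(\lambda)$ with $\lambda\le2\lambda_k$, and condition (c) holds.

**Step 2: consuming the blocks in order.** Given a plan, define a flow $y(t)$ of value $t$, starting from $y(0)=0$. Each state consumes its blocks in increasing order, and continues in the direction of its last block if it runs out. At any moment, consider the stationary policy that is proportional to the current block at every state, and let $dy/dt$ be its occupancy measure.

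This derivative is positive, because the blocks are positive and all states are reachable. It changes only when a joint is passed, so $y$ is piecewise linear.

We claim that $y(|x|)=x$. At each state, $y(|x|)_s-x_s$ is entrywise nonnegative or entrywise nonpositive. It therefore equals $c(s)q_s$ for a real number $c(s)$ and a probability vector $q_s$. Subtracting the two flow equations gives $c=cP_q$, where $P_q$ is the transition matrix of the policy $q$. Since $P_q^r\to0$, we get $c=0$.

Consequently, for $0<t\le|x|$ and every state,
$$y(t)_s=b_i+\dots+b_{k-1}+fb_k\qquad\text{for some }i\le k\le j,\quad0<f\le1.\tag{2}$$

**Step 3: splitting a plan.** Suppose the plan has $m\ge1$ joints. The *time* of a joint $(s,k)$ is the moment at which exactly an $\eta$ fraction of $b_k$ has been consumed. Choose a joint whose time $t$ is a median, so that at most $m/2$ times are strictly smaller and at most $m/2$ are strictly larger. Define
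$$x'=y(t),\qquad x''=x-(1-\eta)x'.$$
Both are positive flows. Since $x'\le x$,
$$x''\ge\eta x,\qquad|x'|+|x''|\le(1+\eta)|x|.\tag{3}$$

The **early plan** is $x'$ with the blocks in (2). It satisfies (P1) and (P2) at depth $d+1$. Its goal is proportional to the original goal at every state.

The **late plan** has flow $x''$. At a state $s$, take $k$ and $f$ from (2) and put $w=\eta x'_s+(1-f)b_k$, so that
$$x''_s=w+b_{k+1}+\dots+b_j.$$
The vector $w$ is positive and is a combination of blocks with index at most $k$. There are two cases.

- *Merged state: $k<j$ and $f\ge\eta$.* The blocks are $w+b_{k+1},b_{k+2},\dots,b_j$, with indices $k+1,\dots,j$.
- *Unmerged state: otherwise.* The blocks are $w,b_{k+1},\dots,b_j$, with indices $k,\dots,j$.

Property (P1) holds in both cases. For (P2) at depth $d+1$, only the first block needs checking. At a merged state it is at least $b_{k+1}$. At an unmerged state with $k<j$ we have $f<\eta$, so $w\ge(1-\eta)b_k$.

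Every joint kept by the early plan has time less than $t$. Every joint kept by the late plan has time greater than $t$. Thus each has at most $m/2$ joints, and the median joint belongs to neither.

**Step 4: the two switches.** First, $\frac4\eta x''$ absorbs $x$. At a state with $i=j$, the two vectors are proportional. At any other state, (3) and (P2) give $x''_s\ge\eta b_{j-1}\ge\frac\eta2e_s(\lambda_{j-1})$, so (F) applies with index $j-1$.

Second, $\frac4\eta x'$ absorbs the goal of the late plan:

- At a merged state, the goal is $w+b_{k+1}$, and $x'_s\ge fb_k\ge\frac\eta2e_s(\lambda_k)$. Apply (F) with index $k$.
- At an unmerged state with $k>i$, the goal is $w$, and $x'_s\ge b_{k-1}\ge\frac12e_s(\lambda_{k-1})$. Apply (F) with index $k-1$.
- At an unmerged state with $k=i$, both $w$ and $x'_s$ are proportional to $b_i$.

**Step 5: the recursion.**

**Algorithm 2: Schedule(plan)**

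1. If the plan has no joints, return.
2. Output $\frac4\eta x''$, then call Schedule(late plan).
3. Output $\frac4\eta x'$, then call Schedule(early plan).

Suppose a call begins when the most recent flow is proportional to the plan's flow at every state. We claim that every output absorbs its predecessor, and that on return the most recent flow is proportional to the goal at every state. With no joints, the plan's flow is its goal. Otherwise the claim follows from Step 4 and induction on the number of joints.

Starting from $x^0$ and the initial plan, we obtain properties 1 and 2.

Each split removes a joint, so there are at most $m_0$ splits and $n\le2m_0$. Each split halves the number of joints, so the depth is at most $h$. By (3), the values of all plans at any one depth sum to at most $(1+\eta)^h|x^0|\le2|x^0|$. Therefore
$$\sum_r|x^r|\le|x^0|+\frac4\eta\cdot h\cdot2|x^0|=(1+16h^2)(K+2)\,C_0(M),$$
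which is property 3. Finally, each split needs at most $m_0+1$ occupancy measures, and each of these is the solution of a linear system. ∎

## Appendix C. Proofs of the Extensions

*Proof of Corollary 6.* Introduce nonnegative variables $x(s,a)$, start amounts $z(s)$, and transition amounts $y(s,b,s')$. The last two are restricted to the supports of $\mu_0$ and $P$, including $\bot$. For all nonterminal $s$ and all $b$, impose
$$\sum_{s'}y(s,b,s')=(1-\rho)x(s,b)+\frac\rho Ax(s),\qquad x(s)=z(s)+\sum_{s',b'}y(s',b',s).$$
Minimize $\sum z$ subject to these constraints and $x\ge1$.

Normalizing $z$ and each $y(s,b,\cdot)$ turns a feasible solution into a flow of a supported MDP $M'$, and conversely. The optimum is therefore $C^{(3)}_\epsilon(M)$.

The expected counts of any Level 3 teacher satisfy the equalities, so the proof of Theorem 1 applies. For the upper bound, the teacher samples states from an optimal $M'$ and runs FlowTeach on it. ∎

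*Proof of Corollary 7.* For the lower bound, draw a random instance as in Theorem 1 and count the actions actually played. Their expectations form a flow with $\epsilon=0$. With probability at least $1/4$, action $a$ starts above $\pi^\dagger(s)$, and then one of the two must be played. Until that happens their values are unchanged, so $a$ is played first with probability at least $1/2$. Every entry of the flow is thus at least $1/8$.

For the upper bound, we make the learner imitate a greedy one. The first switch of an attempt uses case (b) everywhere. It does not need to know the initial ranking, since it places each played action below all unplayed ones. Outside its failure events, it plays every action at every state.

Choose $n_*$ so that a greedy attempt takes at most $n_*$ steps with probability at least $7/8$. This is possible because an episode has expected length at most $SG$. Fix $\Lambda>0$. At step $t\le n_*$, place the updated value at distance at least $2^{n_*-t}\Lambda$ from the other values at that state. By induction, any gap into which it must be inserted is at least twice this size.

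As $\Lambda\to\infty$, the learner chooses the unplayed actions in $\exp(Q)$-random order, where $Q$ is the table at the start of the attempt, and otherwise acts greedily. This is the behavior of a greedy learner with random initial rankings. For large $\Lambda$, an attempt therefore succeeds with probability at least $1/2$. Repeating attempts gives the bound. ∎

*Proof of Corollary 8.* Let $\gamma=1-1/(2H)$. Let $M_\gamma$ be the MDP with the cutoff replaced by termination with probability $1-\gamma$ after each step. Its revisit number is at most $2H$.

Take teachers for horizon $H$ on the random instance of Theorem 1. For the count only, continue each episode beyond step $H$ with a fixed $\epsilon$-greedy policy. Weight a visit at step $t$ by $\gamma^t$. The expected weighted counts form a flow of $M_\gamma$ whose value is the expected number of episodes. Since $\gamma^H\ge1/2$, each entry is at least $1/(4A)$. Hence $C_\epsilon(M_\gamma)\le4AT_H$.

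The teacher runs FlowTeach on $M_\gamma$ by tossing the termination coins itself. After a simulated termination, it leaves $Q$ unchanged until the real episode ends. Let $N$ be the number of episodes in one attempt, which has the stated size by the proof of Theorem 2. If real episodes have length $H'\ge2H\ln(4N)$, some simulated episode of the attempt is cut off with probability at most $N\gamma^{H'}\le1/4$. Each attempt therefore succeeds with probability at least $1/2$. ∎
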